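# Joint exhaustivity and the price of parsimony in cortical maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romagnoni, Ribot, Bennequin and Touboul derived the pinwheels and dipoles of the visual cortex from two principles, exhaustivity and parsimony. These principles concern one attribute at a time, and the resulting model misses at least half of the combinations of its two attributes. We determine how far this coverage can be improved. Consider $k$ maps, each topologically a pinwheel or a dipole, that represent every combination of values in every neighborhood of their common singularity. For $k\ge2$, we prove that such maps exist with Hölder exponents $\alpha_i\in(0,1]$, locally away from the singularity, if and only if $\sum\alpha_i\le2$. This is the volume bound for unconstrained maps, so parsimony costs nothing in the exponent. The construction strengthens the recent solution of Arnold's problem on space-filling surfaces by making each coordinate topologically linear. Regular geometry does have a price. For $k\ge3$ and a common exponent $\alpha$, parsimony on every circle around the singularity is possible exactly when $\alpha\le1/(k-1)$, and $C^m$ level curves are possible exactly when $\alpha<1/(m(k-1))$. For these $k$, smooth level curves allow continuous examples but no Hölder ones, and analytic level curves allow none.

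---

A small patch of visual cortex has to encode several attributes of the same stimulus, among them its orientation (OR) and its spatial frequency (SF). Since the cortex is a sheet, covering the combinations of attributes competes with the continuity of their maps. This competition underlies dimension-reduction models [3, 5], and the number of maps it allows has been explored numerically [4].

Romagnoni et al. [1] proposed a local and topological alternative. They ask that a map have smooth level curves (H1), take all its values near a singular point (H2), and have level sets with as few components as possible on arbitrarily small topological discs around that point (H3). They arrive at the pinwheel for OR and the dipole for SF, in agreement with imaging in the cat [2]. Their pinwheel-dipole (PD) model gives up the even representation of pairs (OR, SF), and they ask whether the theory extends to further attributes. This leaves open whether parsimony itself prevents full coverage, and how many attributes can share a singularity.

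Without parsimony, the mathematical counterpart of this question is Arnold's problem 1988–5 [6] on the best Hölder exponent of a map from a square onto a cube. Shchepin [8] reached all exponents below $2/k$ for the $k$-dimensional cube. Building on lattice bijections of Stong [7], Badger and Palmer [9] and Shchepin [10] recently attained $2/k$. Their surfaces are far from parsimonious. For $k=3$, two coordinates each depend on a single variable, and a typical level set consists of infinitely many parallel segments.

We show here that the exponent $2/k$ is attained by true pinwheels and dipoles, and that the total exponent $2$ can be shared among the attributes in any way that gives each at most $1$. We then find the exact, smaller thresholds imposed on three or more attributes by parsimony on circles and by regular level curves. To our knowledge these results are new.

## I. RESULTS

### A. Parsimonious maps can be jointly exhaustive

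Let $\Omega$ be the closed unit disc, $\Omega^\times=\Omega\setminus\{0\}$ and $\mathbb S^1=\mathbb R/\mathbb Z$. We write $z=e^{-t+2\pi i\phi}$ with $t\ge0$ and $\phi\in\mathbb S^1$. Up to the unit of angle, the reference maps of [1] are
$$\varphi(z)=\phi\in\mathbb S^1,\qquad \gamma(z)=\operatorname{Re}(1/z)=e^t\cos2\pi\phi\in\mathbb R .$$

A *pinwheel* is a map $\varphi\circ H$ and a *dipole* is a map $\gamma\circ H$, where $H$ is a homeomorphism of $\Omega$ fixing $0$. Such maps satisfy (H2) and (H3), with redundancy 1 and 2 respectively.

A *PD architecture* is a tuple $F=(f_1,\dots,f_k)$ of pinwheels and dipoles, each with its own homeomorphism. Its stimulus space is the corresponding product of circles and lines. It is *jointly exhaustive* if it maps every punctured neighborhood of $0$ onto that space. Hölder conditions are understood on compact subsets of $\Omega^\times$. Both theorems below hold for every prescribed choice of periodic and non-periodic attributes.

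The pair $(\varphi,\gamma)$ is not jointly exhaustive, because $\gamma$ keeps its sign along each ray. For two attributes a twist removes this defect: the analytic PD architecture
$$\big(\phi,\ e^t\cos2\pi(\phi+t)\big)\tag{1}$$
takes every SF value on every ray, arbitrarily close to $0$. For more attributes, Lipschitz maps no longer suffice. We prove in Appendix A:

**Theorem 1.** *Let $k\ge2$ and $\alpha_1,\dots,\alpha_k\in(0,1]$. There is a jointly exhaustive PD architecture in which each $f_i$ is $\alpha_i$-Hölder if and only if*
$$\alpha_1+\dots+\alpha_k\le2 .$$

Necessity is the classical volume argument, which applies to arbitrary maps. The content of the theorem is that parsimony adds no further restriction, even at equality. Its local form gives $k$ homeomorphisms of the plane whose second coordinates are $2/k$-Hölder and together fill a $k$-dimensional cube.

The balanced choice $\alpha_i=2/k$ gives even coverage up to a constant. In our construction, any compact set of stimuli is represented within a compact annulus. Hence, for all small $\varepsilon$, each stimulus in that set is represented to precision $\varepsilon$ throughout a disc of area at least $c\,\varepsilon^k$, with $c>0$ independent of the stimulus and of $\varepsilon$. No map can guarantee a larger order of area on a cube of stimuli, since that cube contains of order $\varepsilon^{-k}$ disjoint $\varepsilon$-balls.

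### B. The price of regular geometry

The reference maps have two further properties. First, they are parsimonious on every circle around the singularity. We call an architecture *concentric* if, on each circle $|z|=r$, its pinwheels take every value once and its dipoles take every value at most twice. Second, their level sets are regular curves, as (H1) requires. By a $C^m$ or analytic curve we mean an embedded one with nonvanishing tangent.

Example (1) has both properties. From three attributes on, each property lowers the attainable exponent (Appendices B and C).

**Theorem 2.** *Let $k\ge3$ and $\alpha\in(0,1]$, and consider jointly exhaustive PD architectures with $k$ attributes.*

1. *There is a concentric $\alpha$-Hölder one if and only if $\alpha\le\frac1{k-1}$.*
2. *For an integer $m\ge1$, there is an $\alpha$-Hölder one with $C^m$ level curves if and only if $\alpha<\frac1{m(k-1)}$.*
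3. *There is one with $C^\infty$ level curves, but no such architecture is Hölder.*
4. *There is none with analytic level curves.*

*The examples in 2 and 3 can be taken concentric.*

For three attributes, the thresholds are therefore $2/3$ for PD architectures, $1/2$ for concentric ones and $1/(2m)$ for those with $C^m$ level curves. Only the first two are attained.

## II. DISCUSSION

The classification in [1] describes each map separately, and our results do not contradict it. They show that it leaves the joint coverage open. Under (H1)–(H3), with maps that are merely continuous away from the singularity, any number of attributes can be jointly exhaustive. If the maps must also be Hölder, with however small an exponent, the largest number is exactly two. This limit comes from (H1), since Theorem 1 removes it while keeping (H2) and (H3).

Exact joint exhaustivity is an idealization. Neurons have tuning curves of positive width, so our obstructions do not exclude approximate coverage of many attributes by smooth maps. Our constants are not claimed to be uniform in $k$ or up to the singularity. The examples mark the limits of the two principles and are not proposed as fits to cortical data.

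## III. MATERIAL AND METHODS

### A. Local models

All examples are first built in the plane, with coordinates $(x,y)$. A homeomorphism has *compact support* if it is the identity outside a compact set. A *ramp* is a function $u=y\circ h$, where $h$ is a compactly supported homeomorphism of $\mathbb R^2$.

We use the following *truncation*. Let $v(x,y)$ be continuous and strictly increasing in $y$, and let $A>0$. Choose $A'>A$ exceeding $|v|$ on $[-A-1,A+1]\times[-A,A]$. Let $v^\circ$ equal $v$ for $|y|\le A$, equal $y$ for $|y|\ge A'$, and be affine in $y$ in between. Put
$$\tilde v=\chi(x)v^\circ+(1-\chi(x))y,$$
where $0\le\chi\le1$ is smooth, equals 1 on $[-A,A]$, and is supported in $(-A-1,A+1)$.

Then $\tilde v=v$ on $[-A,A]^2$, and $(x,y)\mapsto(x,\tilde v(x,y))$ is a compactly supported homeomorphism. Truncation preserves Lipschitz continuity, jointly or in $x$ alone, and $C^m$ regularity in $x$. For $s\ge1$ it also preserves, up to the constant $c>0$, a bound
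$$v(x,y')-v(x,y)\ge c\,(y'-y)^s\qquad(0\le y'-y\le1).$$

### B. From local models to PD architectures

**Proposition 3.** *Let $k\ge2$, and let $u_i=y\circ h_i$ be ramps whose joint image in $\mathbb R^k$ has nonempty interior. There is a jointly exhaustive PD architecture, of any prescribed types, in which $f_i$ inherits the local Hölder exponent of $u_i$ and the $C^m$ regularity of its level curves $(1\le m\le\infty)$. It is concentric if the $h_i$ preserve every vertical line.*

*Proof:* After conjugating by a common homothety and translation, the $h_i$ are supported in the interior of $Q=[\frac13,\frac23]\times[0,\frac13]$. Outside $Q$ the joint image lies in the diagonal, so the image of $Q$ contains an open ball. Choose a dense sequence $(c_n)_{n\ge1}$ in $\mathbb R^k$ with $|c_{n,i}|\le n$, and put $Q_n=Q+(n,0)$ in the coordinates $(t,\phi)$.

Let $f_i^0$ be $\varphi$ or $\gamma$ according to the type. We construct a diffeomorphism $\Theta_i$ of $\Omega^\times$ that preserves $t$ and satisfies $f_i^0\circ\Theta_i=\phi+c_{n,i}$ on $Q_n$. Prescribe its angular component on $Q_n$ as
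$$\phi+c_{n,i}\qquad\text{or}\qquad-\tfrac1{2\pi}\arccos\!\big(e^{-t}(\phi+c_{n,i})\big).$$
For $t\in[n,n+1]$ and $\phi\in[0,\frac13]$, each expression has positive $\phi$-derivative and a range shorter than 1. Extend it, smoothly in $t$, to a lift of a circle diffeomorphism. Then interpolate linearly with the identity so that $\Theta_i$ is the identity near integer values of $t$.

Let $\hat h_i$ be the translate of $h_i$ on each $Q_n$ and the identity elsewhere, and set $f_i=f_i^0\circ\Theta_i\circ\hat h_i$. The homeomorphism $\Theta_i\circ\hat h_i$ preserves the annuli $n\le t\le n+1$, so it extends to $0$.

On $Q_n$ we have $f_i=u_i(t-n,\phi)+c_{n,i}$, modulo 1 for a pinwheel. Away from the support of $\hat h_i$, the map $f_i$ is a smooth submersion. This gives the regularity statements. If the $h_i$ preserve vertical lines, then $\Theta_i\circ\hat h_i$ preserves circles.

Finally, the translates of the ball by any tail of $(c_n)$ cover $\mathbb R^k$, and finitely many of them cover any compact set. ∎

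## Appendix A: PD architectures reach the volume bound

Cover a compact annulus by $O(\delta^{-2})$ sets of diameter $\delta$. If each $f_i$ is $\alpha_i$-Hölder, the image of the annulus has volume $O(\delta^{\sum\alpha_i-2})$. Thus $F(\Omega^\times)$ is null when $\sum\alpha_i>2$.

For the converse we may increase the exponents and assume $\sum\alpha_i=2$. We first build a space-filling surface whose coordinates are each constant along one of three families of lines. We then open gaps along these lines, and use the gaps to turn every coordinate into a ramp.

### 1. A space-filling surface made of functions of one variable

A *triadic interval of generation* $j\ge0$ is an interval $[n3^{-j},(n+1)3^{-j}]$ with $n\in\mathbb Z$. Let
$$\Delta=\{c\in[-2,2]^3:\ c_1+c_2+c_3=0\}.$$
The next proof uses Peano's digit reflections [11]. As in Stong's bijection [7], a linear relation is solved one digit at a time with carries.

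**Proposition 4.** *There are indices $g(i)\in\{1,2,3\}$ and continuous functions $a_i:\mathbb R\to[0,1]$ such that:*

*(a) For every triadic interval $I$ of generation $j$, the endpoints of $a_i(I)$ are the values of $a_i$ at the endpoints of $I$. The length $\rho_{i,j}$ of $a_i(I)$ depends only on $i$ and $j$, and $0<\rho_{i,j+1}\le\rho_{i,j}\le C3^{-\alpha_ij}$.*

*(b) The set $\{(a_i(c_{g(i)}))_{i\le k}:c\in\Delta\}$ has nonempty interior.*

*Proof:* Split the attributes into three groups: the longest initial run whose exponents sum to at most 1, the next attribute, and the rest. Let $g(i)$ be the group of $i$. The group sums $\beta_g$ are at most 1 and add up to 2.

Omit group $g$ with probability $1-\beta_g$, and in each of the other two groups pick $i$ with probability $\alpha_i/\beta_{g(i)}$. This defines a law $\pi$ on pairs of attributes from different groups, under which $i$ is picked with probability $\alpha_i$.

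List the couples $(P,n)$ with $\pi_P>0$ and $n\ge1$ in nondecreasing order of $n/\pi_P$. In the resulting sequence of pairs $P_1,P_2,\dots$, each $P$ occurs $\pi_Pj+O(1)$ times among the first $j$ terms. Therefore
$$\kappa_i(j):=\#\{l\le j:i\in P_l\}=\alpha_ij+O(1).$$
Put $\rho_{i,j}=3^{-\kappa_i(j)}$.

Define continuous maps $a_{i,j}:[0,1]\to[0,1]$ fixing 0 and 1 by requiring, for $d\in\{0,1,2\}$ and $\xi\in[0,1]$,
$$a_{i,j-1}\Big(\frac{d+\xi}3\Big)=\begin{cases}(d+a_{i,j}(\xi))/3,& i\in P_j,\\ a_{i,j}(\xi),& i\notin P_j,\ d\ne1,\\ 1-a_{i,j}(\xi),& i\notin P_j,\ d=1.\end{cases}\tag{2}$$
The recursion preserves this class of maps. It divides uniform distances by 3 when $i\in P_j$, which happens infinitely often, and preserves them otherwise. Starting from the identity at a large index and letting that index tend to infinity therefore gives a solution.

Put $a_i=a_{i,0}$, extended by $a_i(x+1)=1-a_i(x)$. On an interval of generation $j$, the function $a_i$ is an affine copy of $a_{i,j}$ with amplitude $\rho_{i,j}$. This proves (a).

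Fix $J$. We prove the following by downward induction on $j\le J$.

> For every $u\in[0,1]^k$ there is $\xi\in[0,1]^3$ with integer sum such that each $a_{i,j}(\xi_{g(i)})$ is within $\rho_{i,J}/\rho_{i,j}$ of $u_i$ or of $1-u_i$.

This is trivial for $j=J$. To pass from $j$ to $j-1$, write $u_i=(b_i+u_i')/3$ for $i\in P_j$, with $b_i\in\{0,1,2\}$ and $u_i'\in[0,1]$. Put $u_i'=u_i$ for the other attributes, and let $\xi$ correspond to $u'$ at index $j$.

For $i\in P_j$, choose $d_{g(i)}=b_i$ if the value approximated is $u_i'$, and $d_{g(i)}=2-b_i$ otherwise. This fixes the digits of two different groups. Choose the third digit so that the integer $\sum_g(d_g+\xi_g)$ is divisible by 3. By (2), the point $(d+\xi)/3$ has the required property: for $i\in P_j$ the error is divided by 3, and for the other attributes the value is at most reflected.

Take $j=0$ and $c=(\xi_1,\xi_2,-\xi_1-\xi_2)\in\Delta$, noting that $c_3-\xi_3\in\mathbb Z$. Letting $J\to\infty$ shows that the $2^k$ images of the compact set in (b) under the reflections $u_i\mapsto1-u_i$ cover $[0,1]^k$. One of these closed sets has interior, and hence all of them do. ∎

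For $k=3$ and $\alpha_i=2/3$, clipping and rescaling each coordinate already gives a solution of Arnold's problem of the form $(a(x),b(y),c(x+y))$.

### 2. Opening gaps in three directions

Let $D=\mathbb Z[1/3]$. For $c\in D$, let $\operatorname{gen}c$ be the least $j\ge0$ with $3^jc\in\mathbb Z$. Replace each point $c\in D$ of the real line by a closed interval $J_c$, called a *gap*, of length $9^{-\operatorname{gen}c}$. The inserted length is locally finite.

Let $p:\mathbb R\to\mathbb R$ be the continuous nondecreasing map that collapses the gaps back. The complement $K$ of the interiors of the gaps is closed and totally disconnected.

**Proposition 5.** *There are a compact totally disconnected set $E\subset\mathbb R^2$ and compactly supported Lipschitz homeomorphisms $T_1,T_2,T_3$ such that $T_g(E)\subset\mathbb R\times K$ and $(p\circ y\circ T_g)_{g=1,2,3}$ maps $E$ onto $\Delta$.*

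*Proof:* Let $\mathbf 1=(1,1,1)$. For $w\in\mathbb R^3$, the solutions $\tau$ of $\sum_gp(w_g+\tau)=0$ form a compact interval $[\tau^-(w),\tau^+(w)]$. The functions $\tau^\pm$ are nonincreasing in each variable and satisfy $\tau^\pm(w+s\mathbf 1)=\tau^\pm(w)-s$. They are therefore 1-Lipschitz for the maximum norm. Put
$$\Psi^\pm=w+\tau^\pm(w)\mathbf 1,\qquad\Psi=\tfrac12(\Psi^++\Psi^-).$$
Then $\Psi$ defines a Lipschitz map on the plane $\Pi=\mathbb R^3/\mathbb R\mathbf 1$. This map is injective because $\Psi(w)-w\in\mathbb R\mathbf 1$. Each $\Psi_g^\pm$ is nondecreasing in $w_g$.

We claim that $\Psi_g$ is *strictly* increasing in $w_g$. By symmetry take $g=1$, and suppose that $\Psi_1$ stays constant as $w_1$ runs through an open interval. Then $\Psi_1^+$ and $\Psi_1^-$ both stay constant. For either sign, $\Psi_2^\pm$ and $\Psi_3^\pm$ decrease at unit speed while $p(\Psi_2^\pm)+p(\Psi_3^\pm)$ stays constant. These four numbers therefore lie in interiors of gaps.

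Fix such a $w$. On $[\tau^-,\tau^+]$ the three nondecreasing functions $p(w_g+\tau)$ have zero sum, so they are constants $c_g$. We have $c_2,c_3\in D$, hence $c_1=-c_2-c_3\in D$, and
$$[\tau^-,\tau^+]=\bigcap_g\,(J_{c_g}-w_g).$$
Both endpoints are interior to the second and third intervals. The intersection is thus the first interval, which is strictly shorter than the other two. This means that $\operatorname{gen}c_1>\max(\operatorname{gen}c_2,\operatorname{gen}c_3)$, contradicting $c_1=-c_2-c_3$. The claim follows.

Let $E\subset\Pi$ be the closure of the classes of the points $w=(p^{-1}(c_g))_g$, where $c\in\Delta$ has no coordinate in $D$. At these points $\tau^\pm=0$, so $\Psi(w)=w\in K^3$. Hence $\Psi$ embeds the compact set $E$ in $K^3$, and $(p\circ\Psi_g)_g$ maps $E$ onto $\Delta$.

With indices modulo 3, the linear coordinates
$$L_g(w)=(w_{g+1}-w_{g+2},\ w_g-w_{g+1})$$
on $\Pi$ all have the same orientation. Identify $\Pi$ with $\mathbb R^2$ through $L_1$. Each $L_g$ then has positive determinant, so it agrees on $E$ with a compactly supported diffeomorphism $\tilde L_g$.

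The function $v_g=\Psi_g\circ L_g^{-1}$ is Lipschitz and strictly increasing in $y$. Truncate it outside a square containing $L_g(E)$, and put $T_g=(x,\tilde v_g)\circ\tilde L_g$. Then $y\circ T_g=\Psi_g$ on $E$. ∎

### 3. Restoring the topology

**Proposition 6.** *Let the continuous function $a$ satisfy Proposition 4(a) with exponent $\alpha\in(0,1]$. Let $E\subset\mathbb R\times K$ be compact and totally disconnected. There is a locally $\alpha$-Hölder ramp $G$ with $G(x,y)=a(p(y))$ on $E$.*

The proof is given in the next section. Apply this proposition to $a_i$ and $T_{g(i)}(E)$ to obtain $G_i$. Then $u_i=G_i\circ T_{g(i)}$ is a locally $\alpha_i$-Hölder ramp. By Proposition 5, the joint image of $E$ under the $u_i$ is the set in Proposition 4(b). Proposition 3 now gives Theorem 1.

### 4. Proof of Proposition 6

Below, $C$ denotes constants independent of $j$, and $\rho_j$ denotes the lengths in (a).

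*Nested boxes.* For $I$ of generation $j$, let $\hat I$ be the closure of $p^{-1}(\operatorname{int}I)$. Summing the gaps gives $|\hat I|=3^{-j}+3^{-2j-1}$. These intervals cover $K$ and are at least $9^{-j}$ apart.

Let $\lambda_I$ be the affine function agreeing with $a\circ p$ at the ends of $\hat I$, so that $\lambda_I(\hat I)=a(I)$. Its slope has absolute value $s_j=\rho_j/|\hat I|>0$, and $s_{j+1}\le4s_j$. Let $Y_I$ be $\hat I$ enlarged at each end by $\eta_j=10^{-j-1}$.

A *box of generation* $j$ is a rectangle $X\times Y_I$, where $X$ is a component of the closed $3^{-j}$-neighborhood of
$$\{x:(\{x\}\times\hat I)\cap E\ne\emptyset\}.$$
The boxes of one generation are finite in number, are disjoint, and cover $E$. Each box of generation $j+1$ lies in the interior of a box of generation $j$, at distance at least $\frac23 3^{-j}$ from its vertical sides. We call it a *child* of that box.

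Boxes of generation $j$ are connected subsets of the $C3^{-j}$-neighborhood of $E$. Since $E$ is compact and totally disconnected, their diameters tend to zero uniformly.

We construct smooth functions $G_j$ without critical points, and compactly supported homeomorphisms $H_j$ with $G_j=y\circ H_j$, such that on every box $X\times Y_I$ of generation $j$:

- (i) $G_j(x,y)=\lambda_I(y)$;
- (ii) $H_j$ maps each horizontal segment of the box to a set of diameter at most $2^{-j}$.

The passage from $j$ to $j+1$ changes nothing outside the boxes of generation $j$. Fix one of them, $B=X\times Y$ with $Y=Y_I=[y_0,y_1]$, and write $\lambda=\lambda_I$. We describe the case where $\lambda$ increases. The other case follows by changing the signs of the functions.

*Step 1: the new profile.* For each of the three intervals $I'\subset I$ of generation $j+1$, the set $\lambda_{I'}(Y_{I'})$ lies in the interior of $\lambda(Y)$. Indeed, $a(I')\subset a(I)$ and $s_{j+1}\eta_{j+1}\le0.4\,s_j\eta_j$.

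Let $q$ equal $\lambda_{I'}$ on a very small neighborhood of each $Y_{I'}$, equal $\lambda$ within $\eta_j/2$ of the ends of $Y$, and be affine in between. The affine functions of consecutive intervals $\hat I'$ take the same value at the facing endpoints. The two outer ones agree with $\lambda$ at the ends of $\hat I$. Since also $9^{-j-1}\ge10\eta_{j+1}$, all slopes are at most $5s_j$ in absolute value.

Rounding the corners gives a smooth $q$ with $|q'|\le5s_j$. It equals $\lambda_{I'}$ on $Y_{I'}$, equals $\lambda$ near the ends of $Y$, and maps $\operatorname{int}Y$ into $\operatorname{int}\lambda(Y)$.

Choose a compact interval $Z\subset\operatorname{int}Y$ whose interior contains $\{q'\le0\}$. There are smooth functions $q_\pm$ on $Y$, equal to $\lambda$ near the ends, with
$$0<q_\pm'\le7s_j\ \text{ on }Y,\qquad q_-<q<q_+\ \text{ on }Z .$$
For $q_-$, take a close approximation with these properties of the nondecreasing function
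$$\max\{\lambda(y_0),\ \lambda(y_1)-6s_j(y_1-y)\},$$
which has the correct end values and lies strictly below $q$ on $Z$. The choice of $q_+$ is symmetric.

*Step 2: inserting the profile without critical points.* Choose disjoint closed intervals $X_1<X_2<X_3<X_4$ of length $3^{-j}/5$ in $\operatorname{int}X$, with all children of $B$ between $X_2$ and $X_3$. Let $\chi_r(x)$ be a smooth nondecreasing function that passes from 0 to 1 on $X_r$, with $\chi_r'\le C3^j$. Put
$$G^*=\lambda+\chi_1(q_--\lambda)+\chi_2(q-q_-)+\chi_3(q_+-q)+\chi_4(\lambda-q_+).$$
From left to right, $G^*$ passes by convex combinations through the profiles $\lambda,q_-,q,q_+,\lambda$. It equals $\lambda$ near $\partial B$ and satisfies (i) on the children.

The compact set $S=\{\partial_yG^*=0\}$ misses the children and lies in the open rectangle
$$W=(\max X_1,\min X_4)\times\operatorname{int}Z .$$
On $W$ we have $\partial_xG^*\ge0$. Take a smooth function $\zeta$ equal to 1 on an open neighborhood of $S$, and supported in $W$ away from the children. Set
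$$G_{j+1}=G^*+\delta\,x\,\zeta(x,y).$$
On that neighborhood, $\partial_xG_{j+1}\ge\delta$. On the rest of $B$, compactness gives $\partial_yG_{j+1}\ne0$ for small $\delta>0$. Thus $G_{j+1}$ has no critical point, and for small $\delta$,
$$|G_{j+1}-G_j|\le C\rho_j,\qquad|\nabla G_{j+1}|\le C3^j\rho_j\qquad\text{on }B.\tag{3}$$

*Step 3: the homeomorphism.* Since it has no critical point, $G_{j+1}$ has no interior extremum and no closed level curve in $B$. Its extreme levels are the top and bottom sides. Every other level is a compact one-dimensional manifold with exactly two boundary points, one on each vertical side. It is therefore a single arc, and these arcs vary smoothly with the level.

Take a continuous weight $\omega>0$ on $B$, equal to 1 on a fixed collar of $\partial B$ that misses the children. Map each level arc of $G_{j+1}$ onto the horizontal segment of $B$ on which $\lambda$ has the same value, from left to right and proportionally to $\omega$-weighted arc length. This defines a homeomorphism $h$ of $B$ that fixes $\partial B$ pointwise and satisfies $G_j\circ h=G_{j+1}$. Put $H_{j+1}=H_j\circ h$ on $B$.

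The collar bounds the weighted length of every level arc from below. The horizontal segments of the children are pieces of level arcs, so their $h$-images become arbitrarily short when $\omega$ is small on the children. Uniform continuity of $H_j$ then gives (ii).

To start the induction, apply the same three steps to $G_{-1}=y$, $H_{-1}=\mathrm{id}$ and one large square, whose children are all the boxes of generation 0. No uniform estimate is needed at this single stage.

*Passage to the limit.* By (3), $G_j$ converges to a function $G$, with
$$|G-G_j|\le C3^{-\alpha j},\qquad|\nabla G_j|\le C3^{(1-\alpha)j}.$$
For two nearby points, choosing $3^{-j}$ comparable to their distance gives the $\alpha$-Hölder bound. On $E$ we have $|G_j-a(p(y))|\le\rho_j$, so $G$ has the required values.

It remains to show that $G$ is a ramp. For $l\ge j$, the map $H_l$ equals $H_j$ outside the boxes of generation $j$, and $H_l(B)=H_j(B)$ for each such box.

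We claim that $\max_B\operatorname{diam}H_j(B)\to0$, the maximum being over generation $j$. Otherwise König's lemma gives nested boxes $B_j$ such that the intersection of the nested compact sets $H_j(B_j)$ has positive diameter. The vertical extent of $H_j(B_j)$ is $|G_j(B_j)|\le2\rho_j$, so this intersection lies on a horizontal line. By (i), it then lies in the $H_j$-image of a horizontal segment of $B_j$, for every $j$. This contradicts (ii).

The diameters of the boxes and of their images thus both tend to zero. Hence $H_j$ and $H_j^{-1}$ are uniformly Cauchy. Their limits are mutually inverse and compactly supported, and $G=y\circ\lim H_j$. ∎

## Appendix B: Parsimony on every circle

We prove item 1 of Theorem 2. Suppose that $F$ is concentric and $\alpha$-Hölder, and fix a compact annulus centered at $0$. By Banach's indicatrix theorem, the total variation of a continuous function of one variable is the integral, over its values, of the number of preimages. The images under $F$ of the circles of the annulus are therefore curves of uniformly bounded length. Each is covered by $O(1/\varepsilon)$ balls of radius $\varepsilon$.

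Take $O(\varepsilon^{-1/\alpha})$ circles spaced $\varepsilon^{1/\alpha}$ apart. The corresponding balls, enlarged by a constant factor, cover the image of the annulus. Its volume is $O(\varepsilon^{k-1-1/\alpha})$, which tends to zero if $\alpha>1/(k-1)$.

Conversely, the classical Peano curve in dimension $k-1$ gives a compactly supported $1/(k-1)$-Hölder map $(\tau_2,\dots,\tau_k):\mathbb R\to\mathbb R^{k-1}$ whose image has interior. Let $\chi$ be smooth, compactly supported and equal to 1 on $[-1,1]$. Scale $\tau$ so that $\|\chi'\|_\infty\|\tau_i\|_\infty<1$, and put
$$u_1=y,\qquad u_i=y+\chi(y)\tau_i(x)\quad(i\ge2).$$
These are ramps, with $h_i=(x,u_i)$, and their joint image has interior. Proposition 3 concludes the proof. ∎

## Appendix C: Regular level curves

### 1. The obstruction

With three or more jointly exhaustive attributes, level curves of two different maps must meet uncountably often. This forces tangencies, along which the maps vary too slowly to fill space. The argument ends with a covering estimate of Sard type and does not use parsimony.

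**Proposition 7.** *Let $k\ge3$, and let $f_1,\dots,f_k$ be continuous real- or circle-valued functions on a planar open set. Their joint image is null in each of the following cases:*

1. *The functions are locally $\alpha$-Hölder, every level set is a countable union of $C^m$ arcs for an integer $m\ge1$, and $m\alpha(k-1)\ge1$.*
2. *Every level set is a countable union of analytic arcs.*

*Proof:* The statement is local, so we may assume that the functions are real-valued. The image is σ-compact. By Fubini's theorem, it suffices to show that $(f_2,\dots,f_k)$ maps each arc $\Gamma$ of a level set of $f_1$ to a null subset of $\mathbb R^{k-1}$.

After subdividing and rotating, $\Gamma$ is a graph $y=g(x)$ over a compact interval $I$. Put $v_i(x)=f_i(x,g(x))$ and $v=(v_2,\dots,v_k)$. Call $x_0$ *flat for* $i$ if
$$|v_i(x)-v_i(x_0)|=o\big(|x-x_0|^{1/(k-1)}\big)\qquad(x\to x_0).$$
Let $N_i$ be the Borel set of points that are not flat for $i$.

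Fix a value $c$ and one of the countably many arcs $\Gamma'$ of $\{f_i=c\}$. Apart from countably many points, each point $(x_0,g(x_0))$ of $\Gamma\cap\Gamma'$ is an accumulation point of this intersection and is interior to both arcs. The arcs are tangent there, so $\Gamma'$ is locally a graph $y=\tilde g(x)$, and the zeros of $g-\tilde g$ accumulate at $x_0$.

In case 1, the Taylor polynomial of degree $m$ of $g-\tilde g$ at $x_0$ must vanish. Hence
$$|v_i(x)-c|\le C|g(x)-\tilde g(x)|^\alpha=o(|x-x_0|^{m\alpha}).$$
In case 2, $g=\tilde g$ near $x_0$, so $v_i$ is locally constant. In both cases $x_0$ is flat for $i$.

Thus $N_i\cap\{v_i=c\}$ is countable for every $c$. The set $v(N_i)$ is measurable, being a continuous image of a Borel set. Its slices at fixed $v_i$ are countable, hence null in $\mathbb R^{k-2}$ because $k\ge3$. So $v(N_i)$ is null.

For the remaining points, fix $\eta>0$ and let $A_l$ be the closed set of $x_0\in I$ such that
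$$\|v(x)-v(x_0)\|_\infty\le\eta|x-x_0|^{1/(k-1)}\quad\text{for all }x\in I\text{ with }|x-x_0|\le1/l .$$
An interval of length $\delta\le1/l$ that meets $A_l$ has an image of volume at most $(2\eta)^{k-1}\delta$. Hence $v(A_l)$ has volume at most $(2\eta)^{k-1}|I|$. The sets $A_l$ increase and cover the points that are flat for every $i$. Letting $l\to\infty$ and then $\eta\to0$ completes the proof. ∎

This gives the impossibility statements in items 2–4 of Theorem 2. For item 3, take $m$ large enough for the given exponent.

### 2. Sharpness of the obstruction

We construct level curves $y=w_i(x,c)$ such that, for every $(c_1,\dots,c_k)\in[-\frac14,\frac14]^k$, the $k$ curves $y=w_i(x,c_i)$ have a common point.

*Construction.* Fix an integer $n\ge2$ and put
$$V=\{s\in(\tfrac12\mathbb Z)^k:\ |s_1|\le\tfrac12,\ |s_i|\le n\text{ for }i\ge2\},\qquad N=2\,\#V=6(4n+1)^{k-1}.$$
Choose a smooth 1-periodic map $\sigma:\mathbb R\to\mathbb R^k$ that is constantly equal to the $l$-th element of $V$ on $[2l/N,(2l+1)/N]$, for $0\le l<\#V$. By choosing the base-$N$ digits of $x\in[0,1]$, we can make $(\sigma(N^jx))_{j\ge0}$ equal to any prescribed sequence in $V$.

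Let $S$ be smooth and nondecreasing, with $S(c+1)=S(c)+1$ and $S=0$ on $[-\frac14,\frac14]$. Define
$$R_j(x)=\sum_{l=0}^jn^{j-l}\sigma(N^lx),\qquad w_i(x,c)=\sum_{j\ge0}b_j\,S\big(n^jc-R_{j,i}(x)\big),$$
where $b_j=(2N^m)^{-j}$ for finite $m$, and $b_j=N^{-j^2}$ for $m=\infty$.

*Regularity.* The $j$-th term is $O(b_jn^j)$ on compact sets, so $w_i$ is continuous. Since $N>2n$, the $r$-th $x$-derivative of that term is at most $C_rb_jN^{jr}$ for $r\ge1$. Thus $w_i$ is $C^m$ in $x$, with bounded first derivative.

Every term is nondecreasing in $c$, and the $j$-th term gives
$$c'-c\ge n^{-j}\quad\Longrightarrow\quad w_i(x,c')-w_i(x,c)\ge b_j .$$
So $w_i$ is strictly increasing in $c$. For finite $m$ we obtain a constant $\kappa>0$ such that
$$w_i(x,c')-w_i(x,c)\ge\kappa\,(c'-c)^{1/\beta}\quad(0\le c'-c\le1),\qquad\beta=\frac{\log n}{\log(2N^m)} .$$

Truncate $w_i$ outside $[-1,1]^2$, and let $h_i$ be the inverse of $(x,c)\mapsto(x,\tilde w_i(x,c))$. The level sets of the ramp $u_i=y\circ h_i$ are $C^m$ graphs. For finite $m$, the last inequality and the bound on $\partial_xw_i$ show that $u_i$ is locally $\beta$-Hölder. Moreover, $\beta\to1/(m(k-1))$ as $n\to\infty$.

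*Common points.* Let $c\in[-\frac14,\frac14]^k$ and $\mathbf 1=(1,\dots,1)$. Start from $e_0=c$, $s^{(0)}=0$ and $\nu_0=0$.

Given $e_{j-1}\in[-\frac14,\frac14]^k$, let $\mu$ be an integer nearest to the first coordinate of $ne_{j-1}$. The vector $ne_{j-1}-\mu\mathbf 1$ has its first coordinate in $[-\frac12,\frac12]$ and the others in $[-n,n]$. It is therefore within $\frac14$, in the maximum norm, of some $s^{(j)}\in V$. Put
$$e_j=ne_{j-1}-\mu\mathbf 1-s^{(j)}\in[-\tfrac14,\tfrac14]^k,\qquad\nu_j=n\nu_{j-1}+\mu .$$

Choose $x\in[0,1]$ with $\sigma(N^jx)=s^{(j)}$ for all $j$. By induction,
$$n^jc-R_j(x)=\nu_j\mathbf 1+e_j .$$
Hence $S(n^jc_i-R_{j,i}(x))=\nu_j$ for every $i$, and all $k$ curves pass through the point $(x,\sum_jb_j\nu_j)$.

The joint image of the $u_i$ therefore contains $[-\frac14,\frac14]^k$. Since the $h_i$ preserve vertical lines, Proposition 3 gives the concentric examples of items 2 and 3. This completes the proof of Theorem 2. ∎
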